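\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof that Renewal Policies Minimize Age under Incremental Poisson Battery Recharges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting sensor with a battery of finite size $B$ is considered. Energy arrives in single units as a Poisson process, and each status update costs one unit and is delivered instantly. Arafa, Yang, Ulukus and Poor showed that, among uniformly bounded online policies, the long term average age of information is minimized by a {\it renewal} policy, and they identified that policy for $B=2$. A short and self-contained proof is given here, for every finite $B$ and with no boundedness assumption. Age thresholds are defined by a backward recursion. They are then shown to be optimal by minimizing one integral along each sample path and counting the crossings of each battery level. The renewal property follows from the form of the policy, and the solution for $B=2$ takes two elementary integrals.
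\end{abstract}

\section{Introduction}

A sensor powered by randomly harvested energy has to decide when to report to its destination. Reporting early may leave the battery empty, while reporting late lets the information grow stale and may let the battery overflow. Staleness is measured by the {\it age of information} \cite{kaul}, the time since the last update. We consider the {\it online} minimization of its long term average, with a battery of $B$ units, Poisson arrivals of single energy units, and instantaneous error-free updates.

Age minimization under energy harvesting goes back to \cite{yates,ceran}. Threshold policies for finite batteries are analyzed in \cite{elif}, and their optimality for $B=1$ is proved in \cite{wu}. The main theorem of \cite{source} says that for every $B$ it is optimal, among policies whose inter-update times have bounded second moments, to make the updates that leave $k$ units in the battery form a renewal process. That paper then solves the case $B=2$ by a Lagrangian calculation. Its journal version \cite{journal} takes the same route for larger batteries, and expresses the thresholds in terms of the optimal age. Independently, \cite{bac18} uses optimal stopping theory to show that a monotone threshold policy is optimal among all online policies, and that the full-battery threshold equals the optimal age. Reference \cite{bac19} proves this for general age penalty functions by a vanishing discount argument.

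In this work, we give a simpler proof of the main theorem of \cite{source}, which also yields the threshold structure for every finite $B$. The optimal policy and its properties are due to the works above; our contribution is the proof. The earlier arguments first analyze an unknown optimal policy or value function, and compute thresholds afterwards. We write the thresholds down first, using only the intermediate value theorem. A single identity then expresses the cost of an arbitrary policy as the claimed optimum, plus nonnegative losses, plus a bounded term.

The tools are classical. Subtracting a multiple of the elapsed time from the cost is the device of \cite{dinkelbach}, also used in \cite{source,journal}. Our weights on the battery levels act as differences of relative values in average cost dynamic programming \cite{puterman}. The minimization between updates is a sample path form of the monotone case of optimal stopping \cite{chow}, and balancing level crossings is standard in queueing \cite{brill}. No result from these theories is assumed.

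\section{System Model and Problem Formulation}

Let $A(t)$ count the energy arrivals in $(0,t]$, a Poisson process of rate $1$. The history $\{\mathcal{H}_t\}$ is a right-continuous filtration to which $A$ is adapted, such that the increments of $A$ after $t$ are independent of $\mathcal{H}_t$. It may include randomization by the sensor.

An {\it online policy} is a sequence of stopping times $0=s_0\leq s_1\leq\dots\leq\infty$, where $s_i$ is the time of the $i$th update. The energy $b_i$ left by that update starts at $b_0=0$, and must satisfy
\begin{align} \label{eq_battery}
b_i=\min\{b_{i-1}+A(s_i)-A(s_{i-1}),B\}-1\geq0
\end{align}
whenever $s_i<\infty$. Thus an arrival is processed before an update made at the same instant, as the optimal policy of \cite{source} requires. We write $x_i\triangleq s_i-s_{i-1}$. For $s_{i-1}\leq t<s_i$, the age is $a(t)\triangleq t-s_{i-1}$, and the battery level is $\mathcal{E}(t)\triangleq\min\{b_{i-1}+A(t)-A(s_{i-1}),B\}$. With $r(T)\triangleq\int_0^Ta(t)dt$, the problem is
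\begin{align} \label{opt_main}
\bar{r}\triangleq\inf_{\{s_i\}}\,\limsup_{T\rightarrow\infty}\frac{1}{T}\E[r(T)].
\end{align}

We use two textbook properties of the Poisson process \cite{bremaud}. The first is the strong Markov property: on $\{s_{i-1}<\infty\}$,
\begin{align}
N_i(t)\triangleq A(s_{i-1}+t)-A(s_{i-1})
\end{align}
is a Poisson process of rate $1$ independent of $\mathcal{H}_{s_{i-1}}$. The second is that, for a bounded, adapted, left-continuous process $Y$ and a stopping time $S$ of finite mean,
\begin{align} \label{eq_comp}
\E\bigg[\sum_{\text{arrivals }t\leq S}Y(t)\bigg]=\E\bigg[\int_0^SY(t)dt\bigg].
\end{align}

\section{Optimal Solution Structure:\\Thresholds and Renewals}

We assign an age threshold $\theta_j$ to each battery level $j$. Set $\theta_0=\infty$, since an empty battery allows no update. Set $\theta_j=\lambda$ for all $j\geq B$, which lets us ignore the truncation at $B$. The number $\lambda$ and the other thresholds are to satisfy
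\begin{align} \label{eq_rec}
1-e^{-\theta_j}=\lambda+\sum_{m=1}^\infty\int_0^\infty(\theta_{j+m}-t)^+\,\frac{t^me^{-t}}{m!}\,dt
\end{align}
for $0\leq j\leq B-1$, where $z^+\triangleq\max\{z,0\}$. The right hand side involves only levels above $j$. Given $\lambda$, the equations therefore produce $\theta_{B-1},\dots,\theta_1$ in turn, and the last one, $j=0$, determines $\lambda$.

\begin{lemma} \label{lem_rec}
The system (\ref{eq_rec}) has exactly one solution with $\lambda>0$ and $\theta_1,\dots,\theta_{B-1}$ finite. It satisfies $\theta_1>\dots>\theta_B=\lambda$.
\end{lemma}

\begin{Proof}
Call the right hand side $q_j$, and regard $\lambda\geq0$ as a variable. Suppose that $\theta_{j+1},\theta_{j+2},\dots$ are continuous increasing functions of $\lambda\in[0,\lambda_{j+1})$ that vanish at $0$, and that $\theta_{j+1}\rightarrow\infty$ as $\lambda\uparrow\lambda_{j+1}$. This holds for $j=B-1$ with $\lambda_B=\infty$. Then $q_j$ vanishes at $0$, is strictly increasing, and is continuous by dominated convergence. It tends to $\infty$, because its $m=1$ term is at least $\theta_{j+1}-2$. Hence $q_j=1$ at exactly one point $\lambda_j\in(0,\lambda_{j+1})$. For $j\geq1$, the threshold $\theta_j=-\log(1-q_j)$ is defined and finite precisely on $[0,\lambda_j)$, where it has the supposed properties, so the induction continues. For $j=0$, (\ref{eq_rec}) reads $q_0=1$, that is, $\lambda=\lambda_0$.

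For the ordering, $\theta_{B-1}>1-e^{-\theta_{B-1}}\geq\lambda=\theta_B$. If $j\leq B-2$ and $\theta_{j+1}>\dots>\theta_B$, a term by term comparison gives $q_j>q_{j+1}$, and hence $\theta_j>\theta_{j+1}$.
\end{Proof}

From now on, $\lambda$ and $\{\theta_j\}$ denote this solution.

\begin{definition}[Threshold Policy] \label{def_thr}
Under any policy, let
\begin{align} \label{eq_xstar}
x_i^*\triangleq\min\left\{t\geq0:\ t\geq\theta_{b_{i-1}+N_i(t)}\right\}.
\end{align}
The threshold policy is the one with $x_i=x_i^*$ for all $i$. It updates as soon as the age is at least the threshold of the current battery level.
\end{definition}

Following \cite{source}, we say that the system visits state $(k,0)$ when an update leaves $k$ units in the battery, and we call the period between two successive visits an {\it epoch.} A policy is {\it uniformly bounded} if its inter-update times have bounded second moments. The main result is proved in Appendix~\ref{app_main}.

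\begin{theorem} \label{thm_main}
Let $1\leq B<\infty$. Every online policy satisfies
\begin{align}
\liminf_{T\rightarrow\infty}\frac{1}{T}\E[r(T)]\geq\lambda,
\end{align}
and the threshold policy satisfies $\E[r(T)]/T\rightarrow\lambda$. It therefore solves problem (\ref{opt_main}), and $\bar{r}=\lambda$. This policy is uniformly bounded. For every $0\leq k\leq B-1$, it visits $(k,0)$ infinitely often with probability one, and the epoch lengths are independent and identically distributed (i.i.d.) with finite mean. The visits thus form a renewal process, delayed if $k\geq1$.
\end{theorem}

This contains what is established in \cite[Theorem~1]{source}, namely that no uniformly bounded policy does better than the best renewal policy. It also describes how successive updates depend on each other.

\begin{corollary} \label{cor_markov}
Under the threshold policy, the law of $(x_i,b_i)$ given $\mathcal{H}_{s_{i-1}}$ depends only on $b_{i-1}$. The inter-update times are conditionally independent given the sequence $\{b_i\}$.
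\end{corollary}

\begin{Proof}
By (\ref{eq_battery}) and (\ref{eq_xstar}), $(x_i,b_i)$ is a fixed function of $b_{i-1}$ and $N_i$, and $N_i$ is independent of $\mathcal{H}_{s_{i-1}}$. The joint law is thus a product of kernels $P(dx_i,b_i\mid b_{i-1})$, which factors over the $x_i$'s once the $b_i$'s are fixed.
\end{Proof}

The independence asserted in \cite[Corollary~1]{source} should be understood in this conditional sense; see Section~\ref{sec_b2}. Similarly, not {\it every} optimal policy can be exactly a renewal policy, since withholding updates for a fixed initial period does not change the long term average. The following converse, proved in Appendix~\ref{app_conv}, says what optimality does force.

\begin{corollary} \label{cor_conv}
Every optimal online policy satisfies
\begin{align} \label{eq_conv}
\lim_{T\rightarrow\infty}\frac{1}{T}\E\bigg[\sum_{i\geq1:\,s_i<T}(x_i-x_i^*)^2\bigg]=0.
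\end{align}
If, in addition, it starts afresh at each visit to $(0,0)$, independently of the past and with finite mean epoch length, then it is the threshold policy with probability one.
\end{corollary}

\section{The Case $B=2$} \label{sec_b2}

\subsection{Explicit Solution}

Here (\ref{eq_rec}) consists of two equations. The one for $j=1$ is $1-e^{-\theta_1}=\lambda+\int_0^\lambda(\lambda-t)(1-e^{-t})dt$, which gives
\begin{align} \label{eq_b2_1}
e^{-\theta_1}=e^{-\lambda}-\tfrac{1}{2}\lambda^2.
\end{align}
The right hand sides for $j=0$ and $j=1$ differ only in their $m=1$ terms. Subtracting, we get $e^{-\theta_1}=\varphi(\theta_1)-\varphi(\lambda)$, where
\begin{align}
\varphi(z)\triangleq\int_0^z(z-t)te^{-t}dt=z-2+(z+2)e^{-z}.
\end{align}
Eliminating $\theta_1$ by (\ref{eq_b2_1}) leaves
\begin{align}
&\tfrac{1}{2}\lambda^2+(\lambda+1)e^{-\lambda}+\lambda \nonumber\\
&\quad+\left(1+e^{-\lambda}-\tfrac{1}{2}\lambda^2\right)\log\left(e^{-\lambda}-\tfrac{1}{2}\lambda^2\right)=0.
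\end{align}
This is the equation $p_2(\lambda)=0$ of \cite{source}, with solution $\lambda\approx0.72$ and $\theta_1\approx1.48$.

The conditioning in Corollary~\ref{cor_markov} is needed already in this case. The events $\{x_1<\theta_1\}$ and $\{x_2>\theta_1\}$ both have positive probability. They are disjoint, because the first forces $b_1=1$ and hence $x_2\leq\theta_1$.

\subsection{Comparison to Other Proofs}

To reach these formulas, \cite{source} first proves the renewal theorem. It enumerates the patterns of arrivals and updates in an epoch, conditions on histories, adapts a tail estimate from \cite{wu}, and repeats a policy that is taken to attain the best single-epoch ratio. It then sums over the patterns for $B=2$, and differentiates a Lagrangian with respect to three functions and a constant. The proof in \cite{bac18} uses finite horizon value functions, Snell envelopes, convexity in the battery level and a limit in the horizon, while \cite{bac19} passes to a limit of discounted problems.

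None of these steps occurs here. Existence and monotonicity of the thresholds come from Lemma~\ref{lem_rec}, and the only optimization is to stop an integral when its integrand ceases to be negative. We do not treat the nonlinear penalties covered by \cite{bac19}.

\section{Conclusion and Future Directions}

For Poisson unit recharges, instantaneous updates and any finite battery, we have verified directly that the thresholds in (\ref{eq_rec}) minimize the average age. The renewal theorem of \cite{source} and its solution for $B=2$ follow. The recursion is triangular because the battery level can only rise until the age is reset. It would be interesting to find an equally short argument when updates may be erased, so that energy can be spent without resetting the age.

\appendix

\subsection{Proof of Theorem~\ref{thm_main}} \label{app_main}

Give the battery levels the weights
\begin{align}
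w_0\triangleq0,\qquad w_j\triangleq\theta_j-\lambda,\quad j\geq1.
\end{align}
Then $0\leq w_j\leq\theta_1$, and $w_j=0$ for $j\geq B$. Fix a policy. On $\{s_{i-1}<\infty\}$, let $\tau_i$ be the first jump time of $N_i$, and define
\begin{align}
G_i(x)\triangleq\int_0^x\left(t-\lambda-w_{b_{i-1}+N_i(t)}\right)dt.
\end{align}
Since $\theta_j\leq\theta_1$ for $j\geq1$, we have
\begin{align} \label{eq_bounds}
x_i^*\leq\theta_1+\tau_i,\qquad|G_i(x_i^*)|\leq(\theta_1+\tau_i)^2.
\end{align}
We first study one inter-update interval. The recursion (\ref{eq_rec}) was chosen to make the second claim below true.

\begin{lemma} \label{lem_one}
On every sample path with $s_i<\infty$, we have $G_i(x_i)\geq G_i(x_i^*)$. Moreover, on $\{s_{i-1}<\infty\}$,
\begin{align} \label{eq_mean}
\E\left[G_i(x_i^*)\mid\mathcal{H}_{s_{i-1}}\right]=-w_{b_{i-1}}.
\end{align}
\end{lemma}

\begin{Proof}
Write $j=b_{i-1}$ and drop the index $i$. Both $x$ and $x^*$ lie in the half-line $\{t\geq0:j+N(t)\geq1\}$. There the integrand of $G$ is $t-\theta_{j+N(t)}$, which is increasing by Lemma~\ref{lem_rec}. It is negative before $x^*$ and nonnegative from $x^*$ on. This proves the first claim. Splitting at the first arrival, it also gives
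\begin{align}
G(x^*)=&\int_0^{\min\{\tau,\theta_j\}}(t-\lambda-w_j)dt \nonumber\\
&-\int_\tau^\infty\left(\theta_{j+N(t)}-t\right)^+dt.
\end{align}
The conditional mean of the first integral is
\begin{align}
\int_0^{\theta_j}(t-\lambda-w_j)e^{-t}dt=1-e^{-\theta_j}-\lambda-w_j,
\end{align}
where we use $\lambda+w_j=\theta_j$ if $j\geq1$, and $\theta_0=\infty$ if $j=0$. The conditional mean of the second is the sum in (\ref{eq_rec}), which equals $1-e^{-\theta_j}-\lambda$. The difference is $-w_j$.
\end{Proof}

Next, we add up the intervals.

\begin{lemma} \label{lem_sum}
Let $n\geq1$ be a finite random index with $\{n\leq i\}\in\mathcal{H}_{s_i}$ for all $i$, and suppose that $S\triangleq s_n$ has finite mean. Let $D\triangleq\sum_{i=1}^n\left(G_i(x_i)-G_i(x_i^*)\right)\geq0$. Then
\begin{align} \label{eq_key}
\E[r(S)]=\lambda\E[S]+\E[D]+\E[w_0+\dots+w_{b_n}].
\end{align}
\end{lemma}

\begin{Proof}
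By the definition of $G_i$,
\begin{align} \label{eq_path}
r(S)=\lambda S+D+\sum_{i=1}^nG_i(x_i^*)+\int_0^Sw_{\mathcal{E}(t)}dt.
\end{align}
The time $S$ is a stopping time and $n\leq A(S)$, so $\E[n]\leq\E[S]<\infty$ by (\ref{eq_comp}). Since $\{i\leq n\}\in\mathcal{H}_{s_{i-1}}$, we may apply (\ref{eq_mean}) to the sum term by term; absolute convergence follows from (\ref{eq_bounds}) and $\E[n]<\infty$. We apply (\ref{eq_comp}) to the integral. The last two terms of (\ref{eq_path}) then have the same total mean as
\begin{align} \label{eq_cross}
\sum_{\text{arrivals }t\leq S}w_{\mathcal{E}(t^-)}-\sum_{i=1}^nw_{b_{i-1}}.
\end{align}
Follow the battery from time $0$ until just before the $n$th update. In (\ref{eq_cross}), each step from $j$ to $j+1$ contributes $w_j$, and each step from $j+1$ to $j$ contributes $-w_j$. Overflows and the term $i=1$ contribute nothing, as $w_B=w_0=0$. The battery starts at $0$ and ends at $b_n+1$, so (\ref{eq_cross}) equals $w_0+\dots+w_{b_n}$.
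\end{Proof}

{\it Optimality.} Fix a policy and $T>0$. Keep its updates before time $T$, and from $T$ on update whenever the age is at least the current threshold. This does not change $r(T)$, and it leaves the threshold policy as it is. Let $n$ be the first index with $s_n\geq T$. Then
\begin{align}
T\leq S\leq T+\theta_1+\xi,
\end{align}
where $\xi$ is the exponential waiting time from $T$ to the next arrival. Hence Lemma~\ref{lem_sum} applies.

For the threshold policy $D=0$, and (\ref{eq_key}) gives
\begin{align} \label{eq_upper}
\E[r(T)]\leq\E[r(S)]\leq\lambda(T+\theta_1+1)+B\theta_1.
\end{align}
For an arbitrary policy, (\ref{eq_key}) gives $\E[r(S)]\geq\lambda T+\E[D]$. Now $\sqrt{2r(S)}$ and $\sqrt{2r(T)}$ are the Euclidean norms of $(x_1,\dots,x_n)$ and $(x_1,\dots,x_{n-1},T-s_{n-1})$, so they differ by at most $S-T\leq\theta_1+\xi$. By Minkowski's inequality and $\E[\xi^2]=2$,
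\begin{align} \label{eq_lower}
\sqrt{2\lambda T+2\E[D]}\leq\sqrt{2\E[r(T)]}+\theta_1+\sqrt{2}.
\end{align}
Since $D\geq0$, it follows that $\liminf_{T\rightarrow\infty}\E[r(T)]/T\geq\lambda$. Together with (\ref{eq_upper}), this proves both claims on the average age.

{\it Renewals.} The threshold policy is uniformly bounded by (\ref{eq_bounds}). Under it, $(x_i,b_i)$ is a fixed function of $b_{i-1}$ and $N_i$, so $\{b_i\}$ is a Markov chain on $\{0,\dots,B-1\}$. The chain moves from $j\geq1$ to $j-1$ if no energy arrives by age $\theta_j$. It moves from $0$ to $k$ if exactly $k+1$ units arrive before age $\lambda$ and no more arrive by age $\theta_1$. These events have positive probability, so the chain is irreducible. Being finite, it visits every $k$ infinitely often, with a finite mean number of steps between visits. Each step has conditional mean duration at most $\theta_1+1$, so epochs have finite mean length. Finally, after each visit to $(k,0)$, the evolution is the same function of the subsequent arrivals. By the strong Markov property, the epochs are i.i.d. \hfill$\blacksquare$

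\subsection{Proof of Corollary~\ref{cor_conv}} \label{app_conv}

On the half-line in the proof of Lemma~\ref{lem_one}, $G_i(x)-x^2/2$ is convex, because its slope $-\theta_{b_{i-1}+N_i(x)}$ is nondecreasing. Since $x_i^*$ minimizes $G_i$ there,
\begin{align} \label{eq_quad}
G_i(x_i)-G_i(x_i^*)\geq\tfrac{1}{2}(x_i-x_i^*)^2.
\end{align}
An optimal policy has $\E[r(T)]=\lambda T+o(T)$, so (\ref{eq_lower}) gives $\E[D]=o(T)$. The terms of $D$ with $s_i<T$ are unaffected by the modification made from time $T$ on. Hence (\ref{eq_quad}) yields (\ref{eq_conv}).

For the second claim, apply Lemma~\ref{lem_sum} with $n$ the first index $i\geq1$ such that $b_i=0$. The last term of (\ref{eq_key}) vanishes. By the renewal reward theorem \cite{ross}, the average age is the mean area of an epoch divided by its mean length, which is $\E[r(S)]/\E[S]=\lambda+\E[D]/\E[S]$. Optimality forces $D=0$ with probability one. By (\ref{eq_quad}), $x_i=x_i^*$ throughout the first epoch, and likewise in every later one. \hfill$\blacksquare$

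\end{document}
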